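\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumptions}{Assumptions}
\renewcommand{\theassumptions}{\Alph{assumptions}}
\newtheorem{remark}{Remark}
\def\E{\mathbb{E}}
\def\Prob{\mathbb{P}}
\def\eps{\varepsilon}
\def\X{\bm{X}}
\def\Z{\bm{Z}}
\def\cP{\mathcal{P}}
\def\cT{\mathcal{T}}
\def\cW{\mathcal{W}}
\def\ind{\mathbf{1}}

\title{Efficient tests for node collapse in hierarchical Archimedean copulas with unknown generators and margins}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Likelihood ratio tests for collapsing a node of a hierarchical Archimedean copula (HAC) lose control of their level when the generator family is misspecified. We ask how much power must be given up for a test to keep its level for all completely monotone generators and all continuous margins. For Gumbel, Joe and outer power alternatives at a node whose children are leaves, the answer is asymptotically none. In any tree satisfying the usual nesting condition, and under a mild tail condition on the generator, we construct rank tests with the same limiting local power as the Neyman--Pearson test that knows the entire null distribution. For a binary node a single test suffices; for larger nodes the test is tuned to the size of the departure. For the hypothesis that the copula is Archimedean, and for regular families with finite Fisher information, we determine the sharp local power envelope and attain it with a rank test. This covers Frank HACs and Clayton HACs with one sufficiently small node. For a binary Clayton node, the loss of power is strictly positive. The tests establish what is attainable and are not tuned for practical sample sizes.
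\end{abstract}

\section{Introduction}

Hierarchical Archimedean copulas (HACs), introduced by Joe (1997), describe dependence through a tree, and a basic step in fitting one is to decide whether a given node is needed. Perreault et al.\ (2024) treated this as a testing problem and derived the limiting distribution of the likelihood ratio statistic, assuming that the margins and the generator family are known. Their simulations show how much rests on the second assumption. With trivariate Frank data, a Clayton model, Kendall's $\tau=3/4$ and $n=512$, a test of nominal level $5\%$ rejects a true null $94\%$ of the time. They suggest nonparametric methods when the tree is the object of interest. This leaves open how much power such methods must lose.

Our main result, Theorem~\ref{thm:oracle}, shows that for Gumbel, Joe and outer power alternatives at a node whose children are leaves, nothing need be lost in the limit. There are rank tests that hold their level whatever the generators, the margins and the rest of the tree, and that are asymptotically as powerful as the best test to which all of these are revealed. Theorem~\ref{thm:regular} answers the same question for regular families with finite information, when the null hypothesis is that the copula is Archimedean. There the price can be positive, and we identify it exactly.

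\subsection{Hierarchical Archimedean copulas}

A completely monotone generator $\psi$ is the Laplace transform of a random variable $V\in(0,\infty)$, called the frailty. If $E_1,\dots,E_d$ are independent standard exponentials, independent of $V$, then $\{\psi(E_j/V)\}_{j=1}^d$ follows the Archimedean copula $\psi\{\sum_j\psi^{-1}(u_j)\}$.

A HAC attaches a generator to each non-leaf node of a tree. We always impose the sufficient nesting condition: a child of a node with generator $\psi$ has generator $\psi\circ f$, with $f'$ completely monotone. Each node then carries a frailty $V$ (McNeil, 2008; Hering et al., 2010). The leaves attached to the node are generated as above, with their own independent exponentials, and every leaf $U_j$ descending from it satisfies $\Prob(U_j\le u\mid V)=\exp\{-V\psi^{-1}(u)\}$. The child collapses into its parent when $f$ is the identity.

Tests for collapse that do not specify the generators have been based on Kendall distributions (Segers and Uyttendaele, 2014) and on rank correlation matrices (Perreault et al., 2023). We know of no optimality result for them, and of no power bound when the generators are unspecified. Efficient rank-based inference is understood for some parametric copula families; see Segers et al.\ (2014) for the Gaussian case and Choi et al.\ (1996) for the general theory of semiparametric tests.

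The local alternatives in Theorem~\ref{thm:oracle} are closer to the null than $n^{-1/2}$. This effect goes back to Tawn (1988, 1990), who found that the score of the logistic extreme-value model has infinite variance at independence; see also Ramos and Ledford (2005) and, for mixtures, Battey et al.\ (2024). What is new here is that all of this information can be recovered without knowing the null distribution.

\subsection{Objectives and paper organization}

We observe $n$ independent copies of $\X=(X_1,\dots,X_d)$, $d\ge3$, with unknown continuous margins $F_1,\dots,F_d$. We seek tests that have level $\alpha$ over a nonparametric null hypothesis and, subject to this, the largest possible local power against the usual HAC alternatives.

The hypotheses are specified in \S\ref{sec:ass}, the results are stated in \S\ref{sec:results}, and the tests are constructed in \S\ref{sec:construction}. We discuss their scope in \S\ref{sec:discussion}. Proofs are in Appendix~\ref{app:proofs}, and Appendix~\ref{app:examples} checks the assumptions for specific families.

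Throughout, $\alpha\in(0,1/2)$ is fixed, $\Phi$ is the standard normal distribution function and $z_\alpha=\Phi^{-1}(1-\alpha)$. A rank test is a possibly randomized test that depends only on the componentwise ranks. We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2(P)$, where $P$ is the null distribution at hand, and $L^2_0$ for its centered elements.

\section{Assumptions}\label{sec:ass}

Let the children of the tested node be the leaves $1,\dots,m$, where $2\le m<d$, and let leaf $d$ descend from its parent. Put $\Z=(X_{m+1},\dots,X_d)$. The first set of assumptions defines the null hypothesis $\cP_m$.

\begin{assumptions}\label{ass:null}
The margins are continuous, and there is a random variable $V\in(0,\infty)$ with Laplace transform $\psi$ such that, with
\[
T_j=\psi^{-1}\{F_j(X_j)\},\qquad E_j=VT_j,
\]
the vector $(E_1,\dots,E_m)$ has independent standard exponential entries and is independent of $(V,\Z)$, and $E_d$ is standard exponential and independent of $V$.
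\end{assumptions}

The class $\cP_m$ contains every HAC in which the tested node collapses, with $V$ the frailty of its parent. The generators may come from different families, and any other nodes may or may not be redundant. Nothing else is assumed about the law of $(V,\Z)$.

The second set describes alternatives that insert a node with generator $\psi\circ f_\eps$.

\begin{assumptions}\label{ass:tail}
Let $P\in\cP_m$ be such that $1-\psi(t)=O(t^\beta)$ as $t\to0$ for some $\beta>0$. For $0<\eps<1/2$, let $f_\eps$ be an increasing bijection of $[0,\infty)$ with completely monotone derivative, such that
\begin{equation}\label{eq:tail}
-\frac{x f_\eps''(x)}{\eps f_\eps'(x)}\quad\text{is bounded, and tends to 1 as }(\eps,f_\eps(x))\to(0,0).
\end{equation}
The alternative $Q_\eps$ keeps the margins and the law of $(V,\Z)$, and has
\begin{equation}\label{eq:alt}
Q_\eps(T_1>t_1,\dots,T_m>t_m\mid V,\Z)=\exp\Big[-Vf_\eps\Big\{\sum\nolimits_{j=1}^m f_\eps^{-1}(t_j)\Big\}\Big].
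\end{equation}
\end{assumptions}

The ratio in \eqref{eq:tail} equals one for $f_\eps(x)=x^{1-\eps}$. This is the outer power transformation of an arbitrary generator (G\'orecki et al., 2021), and it includes Gumbel HACs. Joe HACs also satisfy Assumptions~\ref{ass:tail}. In both families $1-\eps=\theta_0/\theta_1$, where $\theta_0$ and $\theta_1$ are the parameters of the parent and of the tested node.

For the finite information case, let $\cP_\circ$ be the set of all laws with continuous margins and a $d$-variate Archimedean copula with completely monotone generator.

\begin{assumptions}\label{ass:regular}
For $\theta$ in an open interval, let $P_\theta\in\cP_\circ$ have copula density $c_\theta$, with Kendall's $\tau$ strictly increasing in $\theta$ and a frailty whose support contains an interval or all positive integers. Let $(Q_{\theta,\eps})_{\eps\ge0}$ have the same margins, start at $P_\theta$, and be differentiable in quadratic mean at $\eps=0$ with score $S_\theta$. On the copula scale, $\theta\mapsto c_\theta$ and $\theta\mapsto S_\theta c_\theta$ are continuous in $L^1([0,1]^d)$.
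\end{assumptions}

These conditions hold for Frank HACs with any tree, starting from equal parameters. They hold for Clayton HACs with one inserted node of $m$ leaves on the range of $\theta$ where $m<2+1/\theta$, and hence for all $\theta$ when $m=2$.

\section{Efficient rank tests}\label{sec:results}

\subsection{Power under Gumbel, Joe and outer power alternatives}

For $h>0$, consider the local alternatives $Q_{\eps_n}$ with
\[
\eps_n=h(n\log n)^{-1/2}\quad(m=2),\qquad\qquad \eps_n=hn^{-(m-1)/m}\quad(m\ge3).
\]
Let $\pi_n(\alpha)$ be the power of the most powerful level $\alpha$ test of the simple hypothesis $P^n$ against the simple alternative $Q_{\eps_n}^n$. This bounds the power of every test with level $\alpha$ at $P$, including any correctly calibrated likelihood ratio test.

\begin{theorem}\label{thm:oracle}
There are rank tests $\chi_n$, depending only on $(m,d,\alpha,h)$, with the following properties.
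\begin{enumerate}
\item[(a)] $\E_P\chi_n\le\alpha$ for every $n$ and every $P\in\cP_m$.
\item[(b)] For every $P$ and $(f_\eps)$ satisfying Assumptions~\ref{ass:tail}, $\ \E_{Q_{\eps_n}}\chi_n-\pi_n(\alpha)\to0$.
\item[(c)] In the setting of (b), put
\[
\kappa=\E\Big[\big\{\E(V\mid\Z)^m/\E(V^m\mid\Z)\big\}^{1/(m-1)}\Big]\in(0,1].
\]
If $m=2$, the tests do not depend on $h$, and $\pi_n(\alpha)\to\Phi\{h(\kappa/2)^{1/2}-z_\alpha\}$. If $m\ge3$, then $\pi_n(\alpha)$ tends to the power of the most powerful level $\alpha$ test that a Poisson process on $(0,\infty)$ has intensity $1$, against the intensity $x\mapsto1+h\,(m-2)!\,\{\kappa/(m!\,x)\}^{(m-1)/m}$.
\end{enumerate}
\end{theorem}

The problem is thus adaptive, in the sense of Bickel (1982), with respect to the generators, the margins and the rest of the tree together. The reason is that the information lies in observations where $X_1,\dots,X_m$ are all extreme and $X_d$ is not. The alternative density has a singularity in this corner, whereas every null distribution is smooth there after suitable marginal transformations. The data can certify this smoothness, which is what makes (a) possible.

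\begin{corollary}\label{cor:gumbel}
Consider a Gumbel or Joe HAC with any fixed tree, and a non-root node whose children are $m$ leaves. Give this node the parameter $\theta_0/(1-\eps_n)$, where $\theta_0$ is that of its parent, and keep all other parameters fixed. Then $\chi_n$ has the limiting power in Theorem~\ref{thm:oracle}(c), which no test with level $\alpha$ at the collapsed model can exceed.
\end{corollary}

\begin{remark}
The limits in (c) exceed $\alpha$ although $\eps_n=o(n^{-1/2})$. Gumbel and Joe HACs are therefore not differentiable in quadratic mean where such a node collapses, and the regularity assumptions of Perreault et al.\ (2024) do not hold there.
\end{remark}

\begin{remark}\label{rem:internal}
By Jensen's inequality, $\kappa$ can only increase when variables are added to $\Z$, so it also measures the cost of removing nuisance parameters by passing to a margin. A node with non-leaf children can be tested by retaining one leaf from each child. Part (a) then holds as stated, and (b) compares $\chi_n$ with tests based on the retained variables.
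\end{remark}

\subsection{Power under alternatives with finite information}

For $P\in\cP_\circ$, define $T_j$ as above and put $T_+=T_1+\dots+T_d$ and $\bar V=\E(V\mid\X)=-\psi^{(d+1)}(T_+)/\psi^{(d)}(T_+)$. For functions $\bm\gamma=(\gamma_1,\dots,\gamma_d)$ on $(0,\infty)$, let
\[
A\bm\gamma=\sum\nolimits_{j=1}^d\{\gamma_j(T_j)-\bar V\,\Gamma_j(T_j)\},\qquad\Gamma_j(t)=\int_0^t\gamma_j(x)\,dx .
\]
Let $\cT\subset L^2_0$ be the closed linear span of the centered square-integrable functions of $T_+$ and of the $A\bm\gamma$ with $\bm\gamma$ bounded. Write $S_\theta^*$ for the residual of $S_\theta$ after projection onto $\cT$ under $P_\theta$.

\begin{theorem}\label{thm:regular}
Suppose that Assumptions~\ref{ass:regular} hold.
\begin{enumerate}
\item[(a)] If $\limsup_n\sup_{P\in\cP_\circ}\E_P\chi_n\le\alpha$, then for all $\theta$ and $h>0$,
\[
\limsup_{n\to\infty}\E_{Q_{\theta,h/\sqrt n}}\chi_n\le\Phi(h\|S_\theta^*\|-z_\alpha).
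\]
\item[(b)] There is one sequence of rank tests, with level at most $\alpha$ on $\cP_\circ$ for every $n$, whose power converges to this bound for all $h>0$ and all $\theta$ with $S_\theta^*\ne0$.
\end{enumerate}
\end{theorem}

The test in (b) does not estimate the generator nonparametrically. It uses weighted differences of Kendall correlations. For distinct $i,j,k$ and a bounded measurable weight $W$, let
\begin{equation}\label{eq:kernel}
K(\bm x,\bm x')=W(\bm x\vee\bm x')\,\ind(x_i>x_i')\,\{\ind(x_j>x_j')-\ind(x_k>x_k')\},
\end{equation}
where $\vee$ is the componentwise maximum. Put $K^\flat(\bm x)=\E\{K(\bm x,\X')+K(\X',\bm x)\}$, with $\X'$ an independent copy of $\X$. Part (i) of the next lemma is the conditional concordance argument of Oakes (1989). Part (ii) says that these unbiased statistics capture all the information that remains.

\begin{lemma}\label{lem:tangent}
Let $P\in\cP_\circ$. (i) Every kernel \eqref{eq:kernel} satisfies $\E K(\X,\X')=0$. (ii) Suppose the margins are uniform and the frailty is as in Assumptions~\ref{ass:regular}. Then the functions $K^\flat$ are orthogonal to $\cT$, and those with polynomial $W$ span a dense subspace of the orthogonal complement of $\cT$ in $L^2_0$.
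\end{lemma}

When the family and margins are known, the envelope is $\Phi(h\|S_\theta^{\rm par}\|-z_\alpha)$, where $S^{\rm par}_\theta$ is the residual of $S_\theta$ after projection onto the score $\partial_\theta\log c_\theta$. For a single node, this is the local power of the likelihood ratio test given by Theorem~1 of Perreault et al.\ (2024). The following corollary shows that it cannot always be matched.

\begin{corollary}\label{cor:clayton}
For Clayton HACs with one inserted binary node, $0<\|S_\theta^*\|<\|S_\theta^{\rm par}\|$ for every $\theta>0$ and $d\ge3$.
\end{corollary}

\section{Construction of the tests}\label{sec:construction}

As in Bickel (1982), we set aside a vanishing fraction of the data. The first $N=\lfloor n/\log n\rfloor$ observations form the training sample, with empirical measure $P_N$, and the others form the test sample. We describe the tests at a nominal level $\alpha'\le\alpha$ and for large $n$. Level $\alpha$ for every $n$ is obtained by letting $\alpha'$ increase slowly to $\alpha$, in the spirit of Romano and Wolf (2000).

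\subsection{A table of joint extremes}\label{sec:table}

Let $\lambda=\exp\{(\log n)^{1/2}\}$, which grows faster than any power of $\log n$ and more slowly than any power of $n$. Put
\[
J=\lceil(\log n)^{1/2}\rceil,\quad M=\lceil\lambda^3N/\sqrt n\rceil,\quad\Delta=M/N,\quad I=\lfloor\lambda^{-5m}/\Delta\rfloor,\quad\omega=I\Delta .
\]
The following steps use only the training sample.
\begin{enumerate}
\item \emph{Check.} Let $y$ be the empirical $(1-2/\log n)$-quantile of $X_d$ and $y'$ the empirical $(1-1/\log n)$-quantile of $X_1$. If $P_N(X_1>y',X_d\le y)<2/\lambda$, stop and do not reject.
\item \emph{Bins.} For $j\le m$ and $i\le I$, let $x_{ji}$ be the $(iM)$th largest value of $X_j$ among the observations with $X_d\le y$, and let $x_{j0}=\infty$. The $i$th bin of $X_j$ is $[x_{ji},x_{j,i-1})$.
\item \emph{Strata.} Cut each coordinate of $\Z$ at its empirical quantiles of orders $1/J,\dots,(J-1)/J$, and intersect the resulting boxes with $\{X_d\le y\}$. This gives at most $J^d$ strata $D_l$. The cell $(\bm i,l)$ is the event that $\Z\in D_l$ and $X_j$ lies in bin $i_j$ for all $j\le m$.
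\item \emph{Weights.} Put $\hat r_l=\min(\lambda,\hat q_l/\hat p_l)$, read as $\lambda$ if $\hat p_l=0$, where
\[
\hat p_l=\omega^{-m}P_N(X_j\ge x_{jI}\text{ for all }j\le m,\ \Z\in D_l),\qquad
\hat q_l=\omega^{-1}P_N(X_1\ge x_{1I},\ \Z\in D_l).
\]
\end{enumerate}
Let $I'=I$ if $m=2$ and $I'=\lfloor\lambda n^{-1/m}/\Delta\rfloor$ if $m\ge3$. On the cells with $\max_ji_j\le I'$, define
\[
\hat g=\eps_n\,(m-2)!\ \hat r_l\,\{\Delta(i_1+\dots+i_m)\}^{1-m},
\]
and set $\hat g=0$ elsewhere. The function $1+\hat g$ estimates the likelihood ratio.

\medskip\noindent\emph{The test for $m\ge3$.} Let $\hat P$ give mass $\hat p_l\Delta^m$ to each of these cells and the remaining mass to their complement. Reject for large values of $\sum\log(1+\hat g)$ over the test sample, with the critical value and randomization that give size $\alpha'$ under $\hat P$.

\medskip\noindent\emph{The test for $m=2$.} Here the bias of a plug-in calibration would be too large, so we remove it by orthogonalization. Let $\bm H$ be the $I\times I$ matrix with entries $1/(i_1+i_2)$, let $\bm\Pi$ be the orthogonal projection of $\mathbb R^I$ onto the polynomials in $i$ of degree less than $J$, and put $\bm w=(\mathrm{Id}-\bm\Pi)\bm H(\mathrm{Id}-\bm\Pi)$. Hilbert's inequality states that the operator norm of $\bm H$ is at most $\pi$ (Hardy et al., 1952, Chapter~IX). In the operator and Frobenius norms, therefore,
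\begin{equation}\label{eq:hilbert}
\|\bm w\|_{\rm op}\le\pi,\qquad\|\bm w-\bm H\|_{\rm F}\le2\pi\sqrt J .
\end{equation}
Let $Y=\hat r_l\,w_{i_1i_2}$ on the cell $(\bm i,l)$ and $Y=0$ outside the table. With sums over the test sample, reject when
\[
\sum Y>z_{\alpha'}\Big(\sum Y^2+\lambda^3\Big)^{1/2}.
\]

The level of both tests rests on the next lemma. Write $P(\bm i,l)$ for the probability of a cell, and
\[
s=\psi^{-1}\{F_d(y)\},\quad\sigma=|\psi'(s)|,\quad p_l=\sigma^{-m}\E(V^m;\Z\in D_l),\quad q_l=\sigma^{-1}\E(V;\Z\in D_l).
\]

\begin{lemma}\label{lem:table}
For each $P\in\cP_m$ there is an event $\Omega_n$ of probability at least $1-1/n$, determined by the training sample, on which the following hold whenever the check is passed. All bounds are uniform over $P$ and $\Omega_n$.
\begin{enumerate}
\item[(i)] On the scale of $T_j$, the bins are consecutive intervals starting at $0$, each of length $\{1+o(1)\}\Delta/\sigma$.
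\item[(ii)] $\sum_l\{|\hat p_l-p_l|+|\hat q_l-q_l|+\max_{\bm i}|\Delta^{-m}P(\bm i,l)-p_l|\}=O(\lambda^{2-3m})$.
\item[(iii)] If $m=2$, then $\sum_l|\sum_{\bm i}w_{i_1i_2}P(\bm i,l)|=o\{1/(n\lambda)\}$.
\end{enumerate}
\end{lemma}

\subsection{Weighted concordance statistics}\label{sec:concordance}

For Theorem~\ref{thm:regular} we use a growing list of moment conditions, an idea due to Chamberlain (1987). Let $K_1,K_2,\dots$ enumerate the finite sums of kernels \eqref{eq:kernel} on $[0,1]^d$ whose weights are polynomials with rational coefficients. Under $P_\theta$ with uniform margins, define
\[
\mathrm{eff}(K,\theta)=\langle K^\flat,S_\theta\rangle/(1+\|K^\flat\|^2)^{1/2}.
\]
From the training sample, compute the empirical margins $\hat{\bm F}$ and an estimate $\hat\theta$ obtained by inverting Kendall's $\tau$ of $(X_1,X_d)$. Select the maximizer of $\mathrm{eff}(K_i,\hat\theta)$ over $i\le i_n$, where $i_n\to\infty$ slowly, as specified in the proof. Replace each of its weights $W$ by $W\circ\hat{\bm F}$, and call the result $\hat K$.

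Divide the test sample into blocks of size $b=\lfloor n^{1/4}\rfloor$, discarding any remainder. For each block, compute $Y=(b-1)^{-1}\sum_{r\ne r'}\hat K(\X_r,\X_{r'})$. With sums over blocks, reject when $\sum Y>z_{\alpha'}(\sum Y^2+n)^{1/2}$.

\section{Discussion}\label{sec:discussion}

In the settings studied here, the value of knowing the generator family depends on the alternative. Against Gumbel, Joe and outer power alternatives, it adds nothing to the limiting local power, and neither does knowledge of the margins or of the other nodes. Against a binary Clayton node it does add power, by an amount that Theorem~\ref{thm:regular} determines. The uncertain boundary status of nuisance parameters, which complicates the calibration of likelihood ratio tests, plays no part in Theorem~\ref{thm:oracle}.

Several cases remain open. We have not treated Clayton nodes with $m\ge2+1/\theta$, finite information alternatives when the null tree is non-trivial, or efficiency based on all the leaves of a node with non-leaf children. We make no claim about the power of the tests of \S\ref{sec:table} outside Assumptions~\ref{ass:tail}, and the tested node must be chosen independently of the data.

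Finally, the tuning constants were chosen to keep the proofs short, and the table in \S\ref{sec:table} is empty at any realistic sample size. The theorems provide attainable benchmarks and identify the statistics that reach them. Finding versions that work well in moderate samples is a separate problem.

\appendix
\numberwithin{equation}{section}

\section{Proofs}\label{app:proofs}

Ranks and Neyman--Pearson powers are unchanged by the transformations $F_j$, so we take the margins of $P$ to be uniform. Expectations are under $P$ unless indicated otherwise, and quantities computed from the training sample are held fixed in them. The constant $C$ may change from line to line. Both theorems use the following fact.

\begin{lemma}\label{lem:self}
For each $n$, let $Y_1,\dots,Y_k$ be independent copies of $Y$, where $k\to\infty$ and $|Y|\le B$. Let $F>0$ satisfy $B/F\to0$, and put $u^2=k\E Y^2+F^2$. Then $(\sum Y_r^2+F^2)/u^2\to1$ in probability. If also $k\E Y/u\to c_1\in\mathbb R$ and $k\E Y^2/u^2\to c_2$, then $\sum Y_r/(\sum Y_r^2+F^2)^{1/2}$ converges in law to $\mathcal N(c_1,c_2)$. In particular, if $k\E Y=o(F)$, this ratio exceeds $z_{\alpha'}$ with probability at most $\alpha'+o(1)$.
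\end{lemma}

\begin{proof}
The variance of $\sum Y_r^2$ is at most $B^2u^2=o(u^4)$. The limit law follows from Lindeberg's theorem, as $B/u\to0$ and $k(\E Y)^2/u^2\to0$. For the last claim, pass to subsequences and use $c_1=0$, $c_2\le1$ and $z_{\alpha'}>0$.
\end{proof}

\subsubsection*{Proof of Lemma~\ref{lem:table}}

For a class of sets with shatter coefficient $\mathbb S$, each of $(P-P_N)/\sqrt P$ and $(P_N-P)/\sqrt{P_N}$ is uniformly at most $2[\{\log\mathbb S(2N)+\log(4/\eta)\}/N]^{1/2}$ with probability at least $1-\eta$ (Boucheron et al., 2005, Theorem~5.1). Boxes in $\mathbb R^d$ have a polynomial shatter coefficient. We may thus take $\Omega_n$ to be the event
\begin{equation}\label{eq:vc}
|P_N(D)^{1/2}-P(D)^{1/2}|\le\delta:=Cn^{-1/2}\log n\qquad\text{for all boxes }D .
\end{equation}

\emph{Smoothness.} Let $\tau(t)=\psi(s)-\psi(s+t)$, which equals $P(T_j\le t,X_d\le y)$ for $t\ge0$ and $j\le m$. By \eqref{eq:vc}, $s':=\psi^{-1}(y')\le s$, and a passed check gives $\tau(s')\ge1/\lambda$. Since $\tau$ is concave with $\tau'(0)=\sigma$, we get $s\sigma\ge1/\lambda$.

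The function $\zeta\mapsto\psi(s+s\zeta)$ is analytic and bounded by one on the complex unit disc, so its Taylor coefficients are bounded by one. On the circle $|\zeta|=1/(4\lambda)$, therefore,
\[
|\tau(s\zeta)-s\sigma\zeta|\le2|\zeta|^2=1/(8\lambda^2),\qquad|s\sigma\zeta|\ge1/(4\lambda^2).
\]
By Rouch\'e's theorem, for $|u|<1/(8\lambda^2)$ the equation $\tau(s\zeta)=u$ has exactly one root $\zeta(u)$ inside this circle. The root is simple and hence analytic in $u$. For real $u\ge0$ it is real, by uniqueness, so $s\zeta(u)=\tau^{-1}(u)$. For $v>0$, define
\[
e_v(u)=e^{-vs/m}\{1-e^{-vs\zeta(u)}\}.
\]
For large $n$ we have $|\zeta(u)|\le1/m$, so $|e_v|\le2$ on $|u|<1/(8\lambda^2)$ for every $v$. On $[0,2\omega]$, Cauchy's estimates give $|e_v'|\le C\lambda^2$, $|e_v''|\le C\lambda^4$ and $|\zeta''|\le C\lambda^3$.

\emph{Cut points.} Put $u_{ji}=P(X_j\ge x_{ji},X_d\le y)$. By \eqref{eq:vc},
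\[
|u_{ji}-i\Delta|\le2\delta,\qquad|u_{ji}-u_{j,i-1}-\Delta|\le C\delta\sqrt\Delta,
\]
and $\delta/\sqrt\Delta=n^{-1/4+o(1)}$. Since $s\sigma=\E(sVe^{-sV})\le1$, we have $\zeta'(0)=1/(s\sigma)\ge1$, so $s\zeta'(u)=\{1+O(\lambda^3\omega)\}/\sigma$ on $[0,2\omega]$. This proves (i).

\emph{Cell probabilities.} Let $\nu_l(dv)=e^{vs}P(V\in dv,\Z\in D_l)$. Because $P(X_d\le y\mid V)=e^{-Vs}$, the total masses of the $\nu_l$ sum to one. Conditioning on $(V,\Z)$ gives
\begin{equation}\label{eq:mixture}
P(\bm i,l)=\int\prod_{j=1}^m b_{jv}(i_j)\,\nu_l(dv),\qquad b_{jv}(i)=e_v(u_{ji})-e_v(u_{j,i-1}).
\end{equation}
Here $b_{jv}(i)=\Delta\{e_v'(0)+O(\lambda^4\omega)\}$ and $e_v'(0)=e^{-vs/m}v/\sigma$, so that $\int e_v'(0)^m\nu_l(dv)=p_l$. This bounds the last term in (ii) by $O(\lambda^{2m+2}\omega)=O(\lambda^{2-3m})$. Summing over $\bm i$ gives the same bound for $\hat p_l$, since the total sampling error is at most $2J^d\delta\omega^{-m}=n^{-1/2+o(1)}$. The bound for $\hat q_l$ follows in the same way from $P(X_1\ge x_{1I},\Z\in D_l)=\int e_v(u_{1I})e^{-vs(1-1/m)}\nu_l(dv)$.

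For (iii), the bounds on the cut points give
\[
|b_{jv}(i)-e_v(i\Delta)+e_v\{(i-1)\Delta\}|\le C\lambda^2\delta\sqrt\Delta+C\lambda^4\delta\Delta\le C\lambda^2\delta\sqrt\Delta .
\]
On $[0,\omega]$, the function $e_v$ differs from its Taylor polynomial of degree $J$ by at most $2\sum_{k>J}(8\lambda^2\omega)^k\le\lambda^{-J}\le1/n$, which is less than $\delta\sqrt\Delta$. The increments of that polynomial on the grid $i\Delta$ lie in the range of $\bm\Pi$. Hence the squared Euclidean norm of $(\mathrm{Id}-\bm\Pi)b_{jv}$ is at most $C\lambda^4\delta^2\omega$. By \eqref{eq:mixture} and Hilbert's inequality, the sum in (iii) is at most $C\lambda^4\delta^2\omega=O\{\lambda^{-6}(\log n)^2/n\}$. \qed

\bigskip\noindent\textbf{Additional notation for the proof of Theorem~\ref{thm:oracle}.}
Fix $P$ and $(f_\eps)$ satisfying Assumptions~\ref{ass:tail}. Write $\eps=\eps_n$, $f=f_\eps$, $a=m/(m-1)$, $T=T_1+\dots+T_m$ and
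\[
\mu_k(t)=\E(V^ke^{-Vt}\mid\Z),\qquad\mu_k=\mu_k(0),\qquad r=\mu_1/\mu_m .
\]
The $\mu_k$ are almost surely finite, because $\E(V^k;T_d\ge t)=\E(V^ke^{-Vt})<\infty$ for all $t>0$. Jensen's inequality gives $r^a\mu_m\le1$, and $\kappa=\E(r^a\mu_m)$. Let
\[
\cW=\{t_-\le T\le t_+\},\qquad g=\eps\,(m-2)!\ r\,T^{1-m}\ind_{\cW},
\]
where $t_-=\lambda^4/\sqrt n$, and $t_+=\lambda^{-11}$ if $m=2$ and $t_+=\lambda^{1/2}n^{-1/m}$ if $m\ge3$.

For non-negative functions, $L\approx L'$ means $n\|\sqrt L-\sqrt{L'}\|^2\to0$. If $L$ and $L'$ are densities with respect to $P$, the total variation distance between the corresponding $n$-fold products then tends to zero. If only $L$ is a density, then $\E L'=1+o(n^{-1/2})$ and $L\approx L'/\E L'$.

Put $\Psi(x)=\min(x,x^2)$, so that $(\sqrt{1+x}-\sqrt{1+x'})^2\le\Psi(|x-x'|)$ for $x,x'\ge0$. Given $\Z$, the density of $T$ is $\mu_m(t)t^{m-1}/(m-1)!$, and $\mu_m(t)\le\mu_m$. Hence, for any function $\rho\ge0$ of $\Z$,
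\begin{equation}\label{eq:key}
n\E\{\Psi(\eps\rho T^{1-m});\cW\mid\Z\}\le C\rho^a\mu_m .
\end{equation}
For $m=2$ this holds even with $x^2$ in place of $\Psi(x)$, since $n\eps^2\log(t_+/t_-)\to h^2/2$. For $m\ge3$ it holds even without $\cW$, by the substitution $t=xn^{-1/m}$ and the finiteness of $\int_0^\infty\Psi(x^{1-m})x^{m-1}dx$. The same substitution shows that, for $m\ge3$ and fixed $\rho$, the contribution of $\cW^c$ tends to zero.

\begin{lemma}\label{lem:lr}
The likelihood ratio $L=dQ_\eps/dP$ of $\X$ satisfies $L\approx1+g$ and $n\|\sqrt L-1\|^2=O(1)$.
\end{lemma}

\begin{proof}
The variable $R=VT$ is gamma with shape $m$ and is independent of $(V,\Z)$. Put $G=\eps(m-2)!R^{1-m}$. Then
\begin{equation}\label{eq:G}
n\E\Psi(G)=O(1),\qquad n\E\{\Psi(G);\cW^c\}\to0 .
\end{equation}
For $m\ge3$, condition on $V$ and use the substitution above. For $m=2$, the ranges $R<\eps$ and $R>1$ contribute $O(\eps^2)$ to $\E\Psi(G)$, and a range $(x,x')$ contributes at most $\eps^2\log(x'/x)$. Given $V$, the part of $(\eps,1)$ outside $[Vt_-,Vt_+]$ has logarithmic length $O(\log\lambda)=o(\log n)$. In both cases, dominated convergence over $V$ gives \eqref{eq:G}.

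Let $x_j=f^{-1}(T_j)$ and $x=\sum_jx_j$. Applying Fa\`a di Bruno's formula to \eqref{eq:alt}, as in Hofert and Pham (2013), shows that the likelihood ratio of $(V,\X)$ is $\Lambda_1\Lambda_2$, where
\begin{equation}\label{eq:latent}
\Lambda_1=e^{V\{T-f(x)\}}\prod_{j=1}^m\frac{f'(x)}{f'(x_j)},\qquad
\Lambda_2=\sum_{\mathcal B}\prod_{B\in\mathcal B}G_{|B|},\qquad
G_k=\frac{|f^{(k)}(x)|}{V^{k-1}f'(x)^k},
\end{equation}
and $\mathcal B$ ranges over the partitions of $\{1,\dots,m\}$.

The boundedness in \eqref{eq:tail} gives $(x'/x)^{C\eps}\le f'(x)/f'(x')\le1$ for $x'\le x$, and by integration $1-C\eps\le xf'(x)/f(x)\le1$ for all $x$. It follows that $T_j\le(x_j/x)^{1-C\eps}f(x)$. Together with the subadditivity of $f$, this yields $f(x)\le T\le m^{C\eps}f(x)$ and, for small $\eps$, $x_j/x\ge(T_j/T)^2$. Thus
\begin{equation}\label{eq:L1}
-C\eps\sum\nolimits_{j\le m}\log(R/E_j)\le\log\Lambda_1\le C\eps R .
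\end{equation}
Since $-f''$ is a Laplace transform, $|f^{(k)}(x)|\le Cx^{2-k}|f''(x/2)|\le C\eps x^{1-k}f'(x)$ for $2\le k\le m$, so $G_k\le C\eps R^{1-k}$. The vector $(E_j/R)_{j\le m}$ is uniform on the simplex and independent of $R$. Therefore $\E\{(\sqrt{\Lambda_1}-1)^2\Lambda_2\}=O(\eps^2)=o(1/n)$, that is, $\Lambda_1\Lambda_2\approx\Lambda_2$.

If $m=2$, then $\Lambda_2=1+G_m$. If $m\ge3$, then $0\le\Lambda_2-1-G_m\le C\eps(1+R^{2-m})$. Choose $a'$ with $a<a'<\min\{2,m/(m-2)\}$. As $\Psi(x)\le x^{a'}$, we get $\E\Psi(\Lambda_2-1-G_m)=O(\eps^{a'})=o(1/n)$. In both cases $\Lambda_2\approx1+G_m$.

As $(\eps,f(x))\to0$, the completely monotone functions $u\mapsto-xf''(xu)/\{\eps f'(x)\}$ converge pointwise to $1/u$, by \eqref{eq:tail}. Their derivatives converge too, by Vitali's theorem. Hence $G_m/G\to1$ uniformly on $\cW$. Since $G_m\le CG$ everywhere, \eqref{eq:G} gives $\Lambda_1\Lambda_2\approx1+G\ind_\cW$.

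The function $(\sqrt x-\sqrt{x'})^2$ is jointly convex, so $\approx$ is preserved by conditioning on $\X$. Thus $L\approx1+g'$, where
\[
g'=\E(G\mid\X)\ind_\cW=\eps(m-2)!\,T^{1-m}\{\mu_1(T)/\mu_m(T)\}\ind_\cW .
\]
For almost every $\Z$, we have $g'/g\to1$ uniformly on $\cW$. So $n\E\{(\sqrt{1+g'}-\sqrt{1+g})^2\mid\Z\}\to0$ by \eqref{eq:key}. By convexity and \eqref{eq:key}, this quantity is also at most $2n\E\Psi(G)+Cr^a\mu_m\le C$. Dominated convergence gives $L\approx1+g$, and \eqref{eq:key} then gives the second claim.
\end{proof}

\begin{lemma}\label{lem:ghat}
For large $n$ the check is passed on $\Omega_n$, and $1+\hat g\approx1+g$ uniformly on $\Omega_n$. If $m=2$, then $\xi=\eps Y/\Delta$ satisfies $n\|\xi-g\|^2\to0$ uniformly on $\Omega_n$.
\end{lemma}

\begin{proof}
We have $1-\psi(s')\sim1/\log n$ and $s\to0$, so the tail condition on $\psi$ gives $s\ge s'\ge(\log n)^{-C}$. Hence $\tau(s')\ge s'|\psi'(1)|\gg1/\lambda$ and the check is passed. Also $|\psi'(1)|\le\sigma\le1/s\le(\log n)^C$.

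Let $\bar\mu$ be the measure with density $\mu_m$ with respect to the law of $\Z$. It is finite on $\{X_d\le c\}$ for each $c<1$. Put $\tilde r=\sigma^{1-m}\hat r_l$ and $\bar r=\sigma^{1-m}q_l/p_l$ on $D_l$, and set both to zero outside the strata. We claim that
\begin{equation}\label{eq:r}
\tilde r\to r\quad\text{in }L^a(\bar\mu).
\end{equation}
The function $\bar r$ is the $\bar\mu$-average of $r$ on each stratum. Averaging is a contraction of $L^a(\bar\mu)$, the mesh of the strata tends to zero, and $y\to1$. Approximating $r$ by continuous functions supported in sets $\{X_d\le c\}$ shows that $\bar r\to r$.

A function equal to $\sigma^{1-m}c_l$ on $D_l$ has $a$th absolute moment $\sum_lp_l|c_l|^a$ under $\bar\mu$. The strata with $p_l<\lambda^{-3}$ thus contribute at most $J^d\lambda^{a-3}\to0$ to $\int\tilde r^ad\bar\mu$. Their total $\bar\mu$-measure is at most $J^d\sigma^m\lambda^{-3}\to0$, so they also contribute $o(1)$ to $\int r^ad\bar\mu$. On the other strata, Lemma~\ref{lem:table}(ii) gives $\hat q_l/\hat p_l=\{1+o(1)\}q_l/p_l+O(\lambda^{-4}/p_l)$, and $\sum p_l(\lambda^{-4}/p_l)^a\le J^d\lambda^{-a-3}\to0$. Finally, $\tilde r$ is truncated at $\sigma^{1-m}\lambda\to\infty$, which does not affect convergence to $r$. This proves \eqref{eq:r}.

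By Lemma~\ref{lem:table}(i), and because $\Delta/\sigma=o(t_-)$ and $t_+=o(I'\Delta/\sigma)$, we have $\hat g=\{1+o(1)\}\eps(m-2)!\,\tilde rT^{1-m}$ uniformly on $\cW$. So $n\E\{\Psi(|\hat g-g|);\cW\}\to0$ by \eqref{eq:key} and \eqref{eq:r}, and likewise with squares when $m=2$.

On all cells, $\hat g\le C\eps\tilde r\max(T,\Delta/\sigma)^{1-m}$ and $T\le C\omega/\sigma$. For $m=2$ this gives
\[
n\E(\hat g^2;\cW^c)\le Cn\eps^2\log\lambda\int\tilde r^2d\bar\mu\to0 .
\]
For $m\ge3$, use $\tilde r\le r+|\tilde r-r|$. The remarks after \eqref{eq:key}, with \eqref{eq:r} and dominated convergence, give $n\E\{\Psi(\hat g);\cW^c\}\to0$. Hence $1+\hat g\approx1+g$, and $n\|\hat g-g\|^2\to0$ if $m=2$.

For $m=2$, Lemma~\ref{lem:table}(i) also gives $P(\bm i,l)\le2p_l\Delta^2$. By \eqref{eq:hilbert},
\[
n\|\xi-\hat g\|^2\le2n\eps^2\|\bm w-\bm H\|_{\rm F}^2\sum\nolimits_lp_l\hat r_l^2=O(J/\log n)\to0 .\qedhere
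\]
\end{proof}

\subsubsection*{Proof of Theorem~\ref{thm:oracle} and Corollary~\ref{cor:gumbel}}

\emph{Level.} Let $P\in\cP_m$ be arbitrary, and condition on a training sample in $\Omega_n$ that passes the check. For $m=2$, we have $|Y|\le\pi\lambda$ and, by Lemma~\ref{lem:table}(iii), $n\E Y\to0$. Lemma~\ref{lem:self} applies with $F^2=\lambda^3$, along any sequence of null distributions and training samples. For $m\ge3$, Lemma~\ref{lem:table}(ii) bounds the total variation distance between the laws of the test statistic under $P$ and under $\hat P$ by $Cn(I'\Delta)^m\lambda^{2-3m}\le C\lambda^{2-2m}$. So the conditional size is $\alpha'+o(1)$. In both cases the level is at most $\alpha'+o(1)$, uniformly over $\cP_m$.

\emph{Power.} Now let Assumptions~\ref{ass:tail} hold. Since $N=o(n)$, Lemma~\ref{lem:lr} shows that the total variation distance between $P^N$ and $Q_\eps^N$ tends to zero. We may therefore draw the training sample from $P$ and condition on it lying in $\Omega_n$. For the same reason $\pi_{n-N}-\pi_n\to0$ uniformly. Note also that $\pi_n$ is concave and increasing with values in $[0,1]$, hence Lipschitz away from zero, uniformly in $n$.

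Let $m\ge3$. The test is a Neyman--Pearson test of $P$ against the law with density $(1+\hat g)/(1+\E\hat g)$, and it has size $\alpha'+o(1)$. By Lemmas~\ref{lem:lr} and \ref{lem:ghat}, this density is $\approx L$. The power under $Q_\eps$ is therefore $\pi_n(\alpha')+o(1)$.

Let $m=2$. By dominated convergence,
\[
n\|g\|^2=n\eps^2\,\E\Big\{r^2\int_{t_-}^{t_+}\mu_2(t)\,\frac{dt}{t}\Big\}\to v:=h^2\kappa/2 .
\]
So $n\|\xi\|^2\to v$, while $\sup|\xi|\le\pi\lambda\eps/\Delta\to0$ and $n\E\xi\to0$. By Lemmas~\ref{lem:lr} and \ref{lem:ghat}, $L\approx1+\xi-\E\xi$, and we may replace $Q_\eps$ by the law with this density. Its log-likelihood ratio converges under $P$ to $\mathcal N(-v/2,v)$, so $\pi_n(\alpha')\to\Phi(\sqrt v-z_{\alpha'})$. Under the same law, the mean and the second moment of $\xi$ are both $\{v+o(1)\}/n$, and $(\eps/\Delta)^2\lambda^3\to0$. Lemma~\ref{lem:self}, with $c_1=\sqrt v$ and $c_2=1$, shows that the power has the same limit.

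\emph{The Poisson limit.} Let $m\ge3$ and $x>0$. The conditional density of $T$ and dominated convergence give
\[
nP(g>x)\to(\kappa/m!)\{h(m-2)!/x\}^a,
\]
and the right-hand side is an upper bound for every $n$. The log-likelihood ratio for the density $(1+g)/(1+\E g)$ is $\sum\log(1+g)-n\E g+o(1)$. For $\eta>0$, the sample values of $g$ above $\eta$ converge to a Poisson process with the displayed tail measure, and $n\E(g;g>\eta)$ converges because $a>1$. The remaining terms have mean and variance $O(\eta^{2-a})$, and $a<2$. Letting $\eta\to0$, the log-likelihood ratio converges in law under $P$ to that of the Poisson problem in (c). The Neyman--Pearson power equals one minus the integral over $(0,1-\alpha)$ of the null quantile function of the likelihood ratio, so it converges as well.

\emph{Level for every $n$.} For each $\alpha'<\alpha$, the level over $\cP_m$ is at most $\alpha$ for all large $n$. Choose $\alpha_n'\uparrow\alpha$ slowly enough for this to hold at $\alpha'=\alpha'_n$ for all large $n$, and never reject for the remaining $n$. This gives (a). The tests increase with $\alpha'$, so the power is at least $\pi_n(\alpha')-o(1)$ for each $\alpha'<\alpha$, and it is at most $\pi_n(\alpha)$ by (a). The Lipschitz property gives (b). Corollary~\ref{cor:gumbel} follows from Appendix~\ref{app:examples}. \qed

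\subsubsection*{Proof of Lemma~\ref{lem:tangent}}

(i) Given the two frailties $V$ and $V'$, the indicators $\ind(T_j<T_j')$ are independent Bernoulli variables with the common parameter $V/(V+V')$. They are independent of the minima $\min(T_j,T_j')$, which determine $\X\vee\X'$. Hence $\E K=0$.

(ii) \emph{Step 1: null scores are dense in $\cT$.} Let $\bm\gamma$ be bounded, and let $\varrho(V)$ be bounded and centered. For small $\eta$, tilt the law of $(V,\X)$ by
\begin{equation}\label{eq:path}
\{1+\eta\varrho(V)\}\prod\nolimits_{j=1}^d\{1+\eta\gamma_j(T_j)\}e^{-\eta V\Gamma_j(T_j)} .
\end{equation}
The variables $T_j+\eta\Gamma_j(T_j)$ are then conditionally independent exponentials with rate $V$, so the new law of $\X$ lies in $\cP_\circ$. As $|V\Gamma_j(T_j)|\le CE_j$, the ratio \eqref{eq:path} is differentiable in $L^2$ at $\eta=0$, and so is its conditional expectation given $\X$. The path is thus differentiable in quadratic mean, with score $\E\{\varrho(V)\mid T_+\}+A\bm\gamma$.

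If $\ell(T_+)\in L^2_0$ is orthogonal to every $\E\{\varrho(V)\mid T_+\}$, then $\int\ell(t)t^{d-1}e^{-vt}dt=0$ for almost every value $v$ of $V$. This forces $\ell=0$, by analytic continuation if the support contains an interval, and by Weierstrass's theorem in the variable $e^{-t}$ if it contains the positive integers. The scores of the paths \eqref{eq:path} are therefore dense in $\cT$. Differentiating (i) along them shows that every $K^\flat$ is orthogonal to $\cT$.

\emph{Step 2: the form of an orthogonal function.} Let $S\in L^2_0$ be orthogonal to all $K^\flat$ with polynomial weights. We must show that $S\in\cT$. Put $\bar S(\bm t)=\E(S;T_l\ge t_l\text{ for all }l)$, denote its partial derivatives by subscripts, and evaluate derivatives of $\psi$ at $\sum_lt_l$. We have $\E[K(\X,\X')\{S(\X)+S(\X')\}]=0$ for polynomial weights, and hence for all bounded weights. Writing out the density in $(t_i,t_j,t_k)$ of the signed measure against which $W$ is integrated gives
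\[
(\bar S_{ij}-\bar S_{ik})\psi'-(\bar S_j-\bar S_k)\psi''=0\quad\text{almost everywhere}.
\]
Thus $R_{jk}=(\bar S_j-\bar S_k)/\psi'$ has zero weak derivative in every $t_i$ with $i\ne j,k$, and it depends on $(t_j,t_k)$ only. Fixing a generic $t_3$ in $R_{12}=R_{13}-R_{23}$ gives $R_{12}=\gamma_1(t_1)-\gamma_2(t_2)$. For $k\ge3$, the function $\gamma_k:=\gamma_1-R_{1k}=\gamma_2-R_{2k}$ then depends on $t_k$ only. So $R_{jk}=\gamma_j(t_j)-\gamma_k(t_k)$ for all $j\ne k$. Letting the other coordinates decrease to zero,
\[
\gamma_j(t_j)-\gamma_k(t_k)=\E(S\mid T_j=t_j,T_k\ge t_k)-\E(S\mid T_k=t_k,T_j\ge t_j).
\]
Hardy's inequality states that averaging over $(0,u)$ has norm at most $2$ on $L^2(0,1)$ (Hardy et al., 1952, Chapter~IX). Applied conditionally on $T_j$ and on $T_k$ respectively, it yields
\begin{equation}\label{eq:hardy}
\|\gamma_j(T_j)-\gamma_k(T_k)\|\le4\|S\| .
\end{equation}
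The density of $(T_j,T_k)$ is bounded below on bounded sets, so each $\gamma_j$ is square-integrable on bounded intervals and $\Gamma_j$ is well defined. The function $\bar S-\psi'\sum_j\Gamma_j(t_j)$ is annihilated by every $\partial_j-\partial_k$, so it depends on $\sum_lt_l$ only. Applying $\partial_1\cdots\partial_d$ in the weak sense and dividing by $\psi^{(d)}$ shows that $S-A\bm\gamma$ is a function of $T_+$.

\emph{Step 3: approximation.} The two parts of $S$ need not be separately square-integrable. Consider first a bounded $\bm\gamma$. Given $V$, the variables $\gamma_j(T_j)-V\Gamma_j(T_j)$ are independent, and integration by parts shows that they have mean zero and variance $\E\{\gamma_j(T_j)^2\mid V\}$, as in Efron and Johnstone (1990). Apply this to $\gamma_j-c(V)$, where $c(V)=\E\{\gamma_1(T_1)\mid V\}$. Subtracting $c(V)$ changes the sum by $c(V)(d-VT_+)$, whose conditional expectation given $\X$ is a function of $T_+$. With $A_0\bm\gamma=A\bm\gamma-\E(A\bm\gamma\mid T_+)$, we obtain
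\begin{equation}\label{eq:dirichlet}
\|A_0\bm\gamma\|^2\le\sum_{j=1}^d\E\{\gamma_j(T_j)-c(V)\}^2\le2\sum_{j=2}^d\|\gamma_j(T_j)-\gamma_1(T_1)\|^2 .
\end{equation}

Now let $\bm\gamma$ be as in Step 2, and let $\bm\gamma^{(k)}$ be its truncation to $[-k,k]$. Truncation does not increase differences. By \eqref{eq:hardy}, \eqref{eq:dirichlet} and dominated convergence, $A_0\bm\gamma^{(k)}$ is a Cauchy sequence, with limit $\tilde S\in\cT$. Also $A\bm\gamma^{(k)}\to A\bm\gamma$ pointwise. Along a subsequence, $S-\tilde S$ is therefore an almost sure limit of functions of $T_+$. It lies in $L^2_0$, so it belongs to $\cT$, and $S\in\cT$. \qed

\subsubsection*{Proof of Theorem~\ref{thm:regular}}

(a) Take a path \eqref{eq:path} through $P_\theta$ with score $S'$, and evaluate it at $\eta=h/\sqrt n$. By local asymptotic normality and Le Cam's third lemma (van der Vaart, 1998, Lemma~25.14 and Example~6.7), the log-likelihood ratio of $Q^n_{\theta,h/\sqrt n}$ against this null sequence converges under the latter to $\mathcal N(-v/2,v)$, with $v=h^2\|S_\theta-S'\|^2$. The Neyman--Pearson lemma bounds the limiting power by $\Phi(h\|S_\theta-S'\|-z_\alpha)$. These scores $S'$ are dense in $\cT$, which proves (a).

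(b) Lemma~\ref{lem:tangent}(ii) gives $\sup_i\mathrm{eff}(K_i,\theta)=\|S_\theta^*\|$, and Assumptions~\ref{ass:regular} make each $\mathrm{eff}(K_i,\cdot)$ continuous. The estimators $\hat\theta$ and $\hat{\bm F}$ are consistent under $P_\theta$, uniformly for $\theta$ in compact sets. A diagonal argument over $i$ and an exhausting sequence of compact sets gives a deterministic $i_n\to\infty$ with two properties. First, $\sup|K_i|\le\log n$ for $i\le i_n$. Second, for every $\theta$, both $|\mathrm{eff}(K_i,\hat\theta)-\mathrm{eff}(K_i,\theta)|$ and the sup-norm change in $K_i$ caused by inserting $\hat{\bm F}$ tend to zero in probability, uniformly over $i\le i_n$. Since $\mathrm{eff}$ is Lipschitz in $K^\flat$, it follows that $\mathrm{eff}(\hat K,\theta)\to\|S_\theta^*\|$ in probability.

Under any $P\in\cP_\circ$, Lemma~\ref{lem:tangent}(i) gives $\E Y=0$, and $|Y|\le b\log n=o(\sqrt n)$. By Lemma~\ref{lem:self} with $F^2=n$, the level is uniformly at most $\alpha'+o(1)$.

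Fix $\theta$ with $S^*_\theta\ne0$. As before, the training sample may be drawn from $P_\theta$. We have $\langle\hat K^\flat,S_\theta\rangle=\langle\hat K^\flat,S^*_\theta\rangle$, so the convergence of $\mathrm{eff}$ and the Cauchy--Schwarz inequality force $\|\hat K^\flat\|\to\infty$ in probability. By Hoeffding's decomposition, each $Y$ is the sum of $\hat K^\flat$ over its block plus an orthogonal centered term of variance $O\{(\log n)^2\}$. The first assertion of Lemma~\ref{lem:self} then gives, under $P_\theta$,
\[
\frac{\sum Y}{(\sum Y^2+n)^{1/2}}=\frac{\sum_r\hat K^\flat(\X_r)}{\{n(1+\|\hat K^\flat\|^2)\}^{1/2}}+o_P(1).
\]
By Lindeberg's theorem, this statistic and $n^{-1/2}\sum_rS_\theta(\X_r)$ are jointly asymptotically normal. The first has limiting variance one, and the limiting covariance is $\|S^*_\theta\|$. By Le Cam's third lemma, the power tends to $\Phi(h\|S^*_\theta\|-z_{\alpha'})$. Finally, let $\alpha'\uparrow\alpha$ as in the proof of Theorem~\ref{thm:oracle}. \qed

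\subsubsection*{Proof of Corollary~\ref{cor:clayton}}

For $W=1$ and $(i,j,k)=(1,2,3)$, the mean of \eqref{eq:kernel} is $(\tau_{12}-\tau_{13})/4$, where $\tau_{1j}$ is Kendall's $\tau$ of $(X_1,X_j)$. For the Clayton family $\tau=\theta/(\theta+2)$, so this mean has a positive derivative in $\eps$. Hence $\langle K^\flat,S_\theta\rangle>0$ and $S_\theta^*\ne0$.

Differentiating Lemma~\ref{lem:tangent}(i) in $\theta$ and using part (ii) shows that $\partial_\theta\log c_\theta\in\cT$. So $\|S^*_\theta\|\le\|S_\theta^{\rm par}\|$, with equality only if $S_\theta^{\rm par}$ is orthogonal to $\cT$. Here $\bar V=(d+1/\theta)/(1+T_+)$, and taking the $\gamma_j$ constant shows that $\cT$ contains the bounded function
\[
u=\frac{2T_3-T_1-T_2}{1+T_+}=-1+\frac{1+2T_3+\sum_{j\ge3}T_j}{1+T_+}.
\]
By exchangeability, $u$ is orthogonal to $\partial_\theta\log c_\theta$. Thus $\langle S^{\rm par}_\theta,u\rangle=\langle S_\theta,u\rangle$, which is the derivative of $\E_{Q_{\theta,\eps}}u$ at $\eps=0$. Put $\ell_\eps=f_\eps\{f_\eps^{-1}(t_1)+f_\eps^{-1}(t_2)\}\le t_1+t_2$, where $f_\eps(x)=(1+x)^{1-\eps}-1$. The conditional margins of $T_1$ and $T_2$ given $(V,\Z)$ do not depend on $\eps$, so integration by parts gives
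\[
\E_{Q_{\theta,\eps}}u-\E u=\E\int_0^\infty\!\!\int_0^\infty\partial_1\partial_2u\ \{e^{-V\ell_\eps}-e^{-V(t_1+t_2)}\}\,dt_1\,dt_2 .
\]
Now $\partial_1\partial_2u>0$, and $(t_1+t_2-\ell_\eps)/\eps\to k(t_1+t_2)-k(t_1)-k(t_2)>0$, where $k(t)=(1+t)\log(1+t)$. Fatou's lemma shows that the derivative is positive. \qed

\section{Examples: Gumbel, Joe, Frank and Clayton HACs}\label{app:examples}

\textbf{Gumbel and Joe.} The generators are $\exp(-t^{1/\theta})$ and $1-(1-e^{-t})^{1/\theta}$, and both satisfy $1-\psi(t)\le t^{1/\theta}$. For the Gumbel family, $f_\eps(x)=x^{1-\eps}$. For the Joe family, put $w=-\log(1-e^{-x})$. Then
\[
f_\eps(x)=-\log\{1-e^{-(1-\eps)w}\}\ge x,\qquad f_\eps'(x)=(1-\eps)\frac{e^w-1}{e^{(1-\eps)w}-1}.
\]
With $k(w)=w/(1-e^{-w})$, the ratio in \eqref{eq:tail} equals
\[
\frac{k(w)-k\{(1-\eps)w\}}{\eps w}\cdot\frac{x}{e^x-1}.
\]
Since $0\le k'\le1$ and $k'(w)\to1$ as $w\to\infty$, this lies in $[0,1]$ and tends to one as $x\to0$, uniformly in $\eps<1/2$. Assumptions~\ref{ass:tail} hold in both families.

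\medskip\noindent\textbf{Frank.} The frailty is logarithmic on the positive integers, and Kendall's $\tau$ is strictly increasing. The Frank copula is analytic in $(\theta,\bm u)$ on a neighborhood of $(0,\infty)\times[0,1]^d$, and its density is positive on the closed cube. A Frank HAC is a composition of such functions. Near a point where all its parameters are equal, its density is thus smooth in the parameters and bounded away from zero, uniformly on the cube. This gives Assumptions~\ref{ass:regular} when the parameters move away from $(\theta,\dots,\theta)$ in any fixed admissible direction.

\medskip\noindent\textbf{Clayton.} The frailty is gamma with shape $1/\theta$, and a node with parameter $\theta/(1-\eps)$ corresponds to $f_\eps(x)=(1+x)^{1-\eps}-1$. The ratio in \eqref{eq:tail} is $x/(1+x)$. It is bounded, so \eqref{eq:latent} and \eqref{eq:L1} remain valid, and direct differentiation gives $G_k\le C\eps(V+R)^{1-k}$ for $k\ge2$. For small $\eps$, therefore,
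\[
|\Lambda_1\Lambda_2-1|/\eps\le Ce^{R/4}\Big\{1+\sum\nolimits_{j\le m}\log(R/E_j)\Big\}\{1+(V+R)^{1-m}\}.
\]
As $V+R$ is gamma with shape $m+1/\theta$, the right-hand side is square-integrable when $m<2+1/\theta$, locally uniformly in $\theta$. By dominated convergence and conditioning on $\X$, the likelihood ratio is differentiable in $L^2$ at $\eps=0$, which implies differentiability in quadratic mean. Finally, $c_\theta$ and $S_\theta c_\theta$ are pointwise continuous in $\theta$ and $\|S_\theta\|$ is locally bounded. Scheff\'e's lemma and uniform integrability give their continuity in $L^1$.

\end{document}
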